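\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{Risk Bounds For Distributional Regression\\ From A Single Noise Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives short proofs of the risk bounds of Madrid Padilla, Madrid Padilla and Chatterjee for constrained distributional regression. The noise vectors at all thresholds are written as conditional expectations of one vector, uniformly distributed on a cube. The inequalities of Jensen and Doob then remove the supremum over thresholds before the constraint set is considered. The main theorem, on arbitrary and possibly misspecified constraints, follows by applying this comparison to one convex function, with no symmetrization and no union bound over thresholds. The same identity gives the bound on the continuous ranked probability score (CRPS) without the majorizing measure theorem or any concentration inequality. The constants are explicit, and a boundedness assumption and a factor $\sqrt{\log n}$ are removed.
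\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression function describes only the center of a response. Distributional regression aims at its whole law, and a natural way to proceed is to regress the indicator that the response lies below $t$, once for every threshold $t$. The statistical question is whether these infinitely many regressions are accurate simultaneously.

We work in the sequence model of Madrid Padilla, Madrid Padilla and Chatterjee \cite{MMC}. The data are independent real random variables $y_1,\ldots,y_n$ with arbitrary distribution functions $F_1^*,\ldots,F_n^*$. The target is $F^*(t)=(F_1^*(t),\ldots,F_n^*(t))^\top$, and structural information is encoded by sets $K_t\subset\R^n$. The main result of \cite{MMC}, their Theorem 3, bounds the error of constrained least squares uniformly in $t$ for arbitrary sets $K_t$. Their Theorems 1 and 2 treat convex sets. We prove all three, under the same numbers, starting from the following observation: if $U$ is uniform on $(0,1)$, then
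\begin{equation}
\label{eq:scalar}
1_{\{U\le p\}}-p\,=\,\E\left[\,1-2U \,\middle|\, 1_{\{U\le p\}}\right]\qquad\text{for every } p\in[0,1].
\end{equation}
The point is that the variable $1-2U$ does not depend on $p$.

\subsection{Summary of Results}

\textbf{One Noise Vector for All Thresholds:} Lemma \ref{lem:main} compares the worst threshold with a single regression problem whose noise is uniform on $[-1,1]^n$. The comparison holds for every nonnegative convex function of the noise and costs a factor of $4$.

\medskip\noindent
\textbf{Convex Constraints:} The CRPS bound is proved in \cite{MMC} using concentration for convex Lipschitz functions and Talagrand's sub-Gaussian comparison theorem, which rests on the majorizing measure theorem \cite{Talagrand}. Our proof uses Jensen's inequality and the rotation invariance of the Gaussian law instead (Theorem \ref{thm:crps}). The uniform bound takes one further display (Theorem \ref{thm:convex}).

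\medskip\noindent
\textbf{Arbitrary Constraints:} The proof of the main theorem in \cite{MMC} splits the error event into shells. In each shell it symmetrizes, conditions on the data, and reduces to $n$ thresholds. It then applies a variant of Dudley's inequality, developed for this purpose, which carries $n$ different noise vectors through the chaining. We replace these steps by one application of Lemma \ref{lem:main} (Theorem \ref{thm:general}). Dyadic radii and entropy integrals remain, since they are part of the statement, but only the ordinary entropy bound for one vector is needed, and we prove it. We also correct a misprint in the entropy term that makes the original statements false when read literally; see Section \ref{sec:original}.

\subsection{Other Related Work}

Regression on threshold indicators goes back to Foresi and Peracchi \cite{FP}. The isotonic case was studied by M\"osching and D\"umbgen \cite{MD} and by Henzi, Ziegel and Gneiting \cite{HZG}. The closest work after \cite{MMC} is that of Ren, Madrid Padilla and Madrid Padilla \cite{RMM}, on neural networks and general responses. It again uses shells, symmetrization, a count of indicator vectors, and the Dudley variant of \cite{MMC}. Our argument uses the order of the real line and does not cover their general responses.

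The individual tools below are classical. Combining the Markov property with Doob's inequality to control conditional expectations is the idea behind Rota's maximal theorem \cite{Rota}; see \cite[Section 1]{DGM} for an account. The basic inequality and its localization are standard for least squares \cite{vdG,Chatterjee,Bellec}. Lemma \ref{lem:dudley} is Dudley's bound \cite{Dudley} with its usual proof. In the proof of Theorem \ref{thm:crps}, the rotation argument is a moment form of Fernique's \cite{Fernique}, and splitting a Gaussian variable into sign and modulus is a standard device \cite{LT}. Convex domination of a general sub-Gaussian vector by a Gaussian one is a much deeper fact \cite{vH}, which we do not need.

Marcus and Zinn \cite{MZ} bounded weighted empirical processes of non-identically distributed variables by symmetrization. That classical route, combined with L\'evy's inequality, can also remove the factor $\sqrt{\log n}$. Our contribution is the use of \eqref{eq:scalar} to dominate all thresholds at once, and the proofs that result. The identity is elementary and may have been noticed before, but we know of no earlier use of it for this purpose.

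\section{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $B_r(0)$ for the closed ball of radius $r$ about the origin, and $\|X\|_{L^2}=(\E X^2)^{1/2}$. For functions $G,H$ on $\R$, let $\mathrm{CRPS}(G,H)=\int_\R (G(t)-H(t))^2dt$. For a nonempty bounded set $V\subset\R^n$, let $N(\varepsilon,V)$ be the least number of closed balls of radius $\varepsilon$, with arbitrary centers, that cover $V$, and define the seminorm
\[
h_V(x)\,=\,\sup_{v\in V}|x^\top v|.
\]
For a nonempty set $K\subset\R^n$ and $r>0$, put
\[
K(r)\,=\,(K-K)\cap B_r(0),\qquad \mathcal I(r)\,=\,\int_0^{r/4}\sqrt{\log N(\varepsilon,K(r))}\,d\varepsilon .
\]
Empty sums are zero.

\subsection{Outline}

Section \ref{sec:general} introduces the estimator and the comparison lemma. Sections \ref{sec:convex} and \ref{sec:nonconvex} state the risk bounds for convex and arbitrary constraints, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:proofs} contains all the proofs.

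\section{Theory}

\subsection{General Result for Constrained Estimators}
\label{sec:general}

Let $w(t)=(1_{\{y_1\le t\}},\ldots,1_{\{y_n\le t\}})^\top$, and let $\epsilon(t)=w(t)-F^*(t)$ be the noise at threshold $t$. The estimator is
\begin{equation}
\label{eq:estimator}
\widehat F(t)\,\in\,\underset{\theta\in K_t}{\arg\min}\,\|w(t)-\theta\|^2 .
\end{equation}
As in \cite{MMC}, the minimizers are taken to exist, and to be measurable in $t$ when the CRPS is considered. The probability bounds below hold in outer probability for any choice of minimizers.

Only the law of the data matters. We may therefore take $y_i=\inf\{t:F_i^*(t)\ge U_i\}$, where $U_1,\ldots,U_n$ are independent and uniform on $(0,1)$. Then $w_i(t)=1_{\{U_i\le F_i^*(t)\}}$, whether or not $F_i^*$ is continuous. The vector
\[
\zeta\,=\,(1-2U_1,\ldots,1-2U_n)^\top
\]
is uniform on $[-1,1]^n$.

\begin{lemma}
\label{lem:main}
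For every $t\in\R$ we have $\epsilon(t)=\E[\zeta\mid w(t)]$. Moreover, for every convex function $\Phi:\R^n\to[0,\infty)$,
\begin{equation}
\label{eq:comparison}
\Big\|\sup_{t\in\R}\Phi(\epsilon(t))\Big\|_{L^2}\,\le\,4\,\|\Phi(\zeta)\|_{L^2}.
\end{equation}
\end{lemma}

The right-hand side involves neither the threshold nor the unknown distributions. To obtain a uniform risk bound, it is enough to find a convex function of the noise that is large whenever the estimator is inaccurate.

\subsection{Risk Bounds for the Convex Case}
\label{sec:convex}

Throughout this subsection, each $K_t$ is convex and contains $F^*(t)$. We begin with the CRPS.

\begin{theorem}
\label{thm:crps}
Suppose that every $y_i$ lies almost surely in a compact set $\Omega\subset\R$. Let $\eta,L>0$ satisfy
\begin{equation}
\label{eq:width}
\sup_{t\in\R}\,\E\Big[\sup_{\theta\in K_t:\,\|\theta-F^*(t)\|\le\eta} g^\top(\theta-F^*(t))\Big]\,\le\,\frac{\eta^2}{L},
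\end{equation}
where $g\sim N(0,I_n)$. Then
\[
\E\Big(\frac1n\sum_{i=1}^n\mathrm{CRPS}(\widehat F_i,F_i^*)\Big)\,\le\,\Big(1+\frac{4\pi}{L^2}\Big)\,\mathrm{diam}(\Omega)\,\frac{\eta^2}{n}.
\]
\end{theorem}

This contains Theorem 1 of \cite{MMC}, where $\eta>1$ and $L$ is a particular universal constant. The next result controls the worst threshold.

\begin{theorem}
\label{thm:convex}
Suppose that $K_t\subset K$ for all $t$. Then, for every $\eta>0$,
\[
\PP\Big(\sup_{t\in\R}\|\widehat F(t)-F^*(t)\|^2>\eta^2\Big)\,\le\,\frac{80}{\eta^2}\int_0^{\eta/4}\sqrt{\log N(\varepsilon,K(\eta))}\,d\varepsilon .
\]
\end{theorem}

Theorem 2 of \cite{MMC} has $2\eta^2$ inside the probability and an additional term $C\sqrt{\log n}/\eta$ on the right.

\subsection{Risk Bounds for the General Case}
\label{sec:nonconvex}

\subsubsection{General Result}

We now come to the main theorem. The sets $K_t$ need not be convex or bounded, and they need not contain $F^*(t)$.

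\begin{theorem}
\label{thm:general}
Suppose that $K_t\subset K$ for all $t$. Let $G(t)\in K_t$ be nonrandom, and let $a\ge\sup_{t}\|F^*(t)-G(t)\|$. Let $\eta>0$, and let $J$ be any integer with $2^J\eta^2\ge 2n$. Then
\begin{align*}
&\PP\Big(\sup_{t\in\R}\|\widehat F(t)-F^*(t)\|>\eta+a\Big)\\
&\qquad\le\,\frac{100}{\eta^2}\sum_{j=1}^J\frac{1}{2^{j-2}}\int_0^{2^{j/2}\eta/4}\sqrt{\log N\big(\varepsilon,K(2^{j/2}\eta)\big)}\,d\varepsilon\,+\,\frac{40}{\eta}\,+\,\frac{20a}{\eta}.
\end{align*}
\end{theorem}

\subsubsection{Comparison with the Original Statement}
\label{sec:original}

Theorem 3 of \cite{MMC} assumes that $K_t\subset[-B,B]^n$ for some $B\ge1$, and takes $G(t)$ to be a best $\ell_\infty$ approximation to $F^*(t)$ in $K_t$. To recover it, choose
\[
a\,=\,\sqrt n\,\sup_{t\in\R}\|F^*(t)-G(t)\|_\infty,\qquad J\,=\,\left\lceil\frac{\log(2nB/\eta^2)}{\log 2}\right\rceil .
\]
Its middle term is $C\sqrt{\log n}/\eta$. Since $40\le100\sqrt{\log n}$ for $n\ge2$, we obtain that theorem with $C=100$. Three details of the arXiv text of \cite{MMC} require comment.

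\medskip\noindent
\textbf{The radius in the entropy term.} Theorems 2 and 3 there are printed with $N(\varepsilon,K(\varepsilon))$, which always equals $1$. Read literally, both statements fail. Indeed, let $K_t=K=[0,1]^n$, let the $y_i$ be uniform on $[0,1]$, and let $\eta=\sqrt n/3$. Then $\widehat F=w$ and the error at $t=1/2$ is $\sqrt n/2$. Both probabilities equal $1$, while the printed bounds tend to $0$.

The proofs in \cite{MMC} apply their entropy lemma to $K(\eta)$ and $K(2^{j/2}\eta)$, respectively, and these are the sets used here. The versions with any larger set, such as the set $K-K$ in their neural network application, follow by monotonicity.

\medskip\noindent
\textbf{The value of $J$.} In \cite{MMC} it comes from bounding the squared diameter of $K_t$ by $2nB$, whereas the hypothesis gives only $4nB^2$. Theorem \ref{thm:general} shows that the printed $J$ is nevertheless valid.

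\medskip\noindent
\textbf{The case $n=1$.} Here $\log n=0$, and the original bound can fail. Let $y_1$ be Bernoulli with mean $0.1$. Let $K_t=\{0.9,-0.8\}$ for $t\in[0,1)$, and $K_t=\{F^*(t)\}$ otherwise. With $B=1$ and $\eta=\sqrt2$ the original bound is $0$, yet the error is $1.7$ with probability $0.1$. Theorem \ref{thm:general} holds for every $n\ge1$.

\section{Conclusion}
\label{sec:conclusion}

The noise in distributional regression is a family of conditional expectations of one vector, given the states of a Markov process. This explains why uniformity over thresholds costs only a constant, and it reduces the three general bounds of \cite{MMC} for constrained estimators to calculations for a single regression. The identity \eqref{eq:scalar} concerns one coordinate, but its vector form and the Markov property use independence. Finding substitutes for them under dependence is a natural next question.

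\appendix

\section{Proofs}
\label{app:proofs}

Beyond basic facts such as the inequalities of Jensen, Markov and Minkowski, we use two textbook results.
\begin{itemize}
\item \textbf{Doob's inequality \cite{Doob}.} If $(\mathcal A_t)_{t\in\Q}$ is an increasing or a decreasing family of $\sigma$-fields and $X\ge0$, then $\|\sup_{t\in\Q}\E[X\mid\mathcal A_t]\|_{L^2}\le2\|X\|_{L^2}$. Both cases follow from the inequality for finite martingales by monotone convergence.
\item \textbf{Hoeffding's inequality \cite{Hoeffding}.} If $\zeta$ has independent centered coordinates in $[-1,1]$ and $\|u\|\le\ell$, then $\PP((\zeta^\top u)^2>s)\le2e^{-s/(2\ell^2)}$ for all $s>0$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:main}}

\begin{proof}
The mean of $1-2U$ is $1-p$ given $U\le p$, and it is $-p$ given $U>p$. This proves \eqref{eq:scalar}. Since the $U_i$ are independent, it follows that $\epsilon(t)=\E[\zeta\mid w(t)]$.

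Let $\mathcal P_t=\sigma(w(s):s\le t)$ and $\mathcal F_t=\sigma(w(s):s\ge t)$ be the past and the future of $w$. Given $w(t)$, the $y_i$ are still independent. The past then depends only on the $y_i$ with $w_i(t)=1$, and the future only on the others. Thus $w$ is a Markov process: $\E[Y\mid w(t)]=\E[Y\mid\mathcal F_t]$ for every bounded $\mathcal P_t$-measurable $Y$.

Put $Y_t=\E[\Phi(\zeta)\mid\mathcal P_t]$ and $M=\sup_{t\in\Q}Y_t$. By Jensen's inequality, almost surely for all $t\in\Q$,
\[
\Phi(\epsilon(t))\,\le\,\E[\Phi(\zeta)\mid w(t)]\,=\,\E[Y_t\mid w(t)]\,=\,\E[Y_t\mid\mathcal F_t]\,\le\,\E[M\mid\mathcal F_t].
\]
The function $t\mapsto\Phi(\epsilon(t))$ is right-continuous, so its supremum can be taken over $\Q$. Applying Doob's inequality to $(\mathcal F_t)$ and then to $(\mathcal P_t)$ gives
\[
\Big\|\sup_{t\in\R}\Phi(\epsilon(t))\Big\|_{L^2}\,\le\,2\|M\|_{L^2}\,\le\,4\|\Phi(\zeta)\|_{L^2}.\qedhere
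\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:crps}}

\begin{proof}
Fix $t$. Let $d=\widehat F(t)-F^*(t)$, $V_t=(K_t-F^*(t))\cap B_\eta(0)$ and $h=h_{V_t}$. As $K_t$ is convex and contains $F^*(t)$, the first order condition for \eqref{eq:estimator} gives $\|d\|^2\le\epsilon(t)^\top d$. If $\|d\|>\eta$, then $\eta d/\|d\|\in V_t$ by convexity, and so $\eta\|d\|\le h(\epsilon(t))$. Hence
\begin{equation}
\label{eq:convex-basic}
\|\widehat F(t)-F^*(t)\|\,\le\,\max\big\{\eta,\ h_{V_t}(\epsilon(t))/\eta\big\}.
\end{equation}

Let $U'$ be a copy of $U=(U_1,\ldots,U_n)$ and let $z\sim N(0,I_n)$, with $U,U',z$ independent. Set $g_i=\mathrm{sign}(U_i'-U_i)\,|z_i|$. Then $g\sim N(0,I_n)$ and $\E[g\mid U]=\sqrt{2/\pi}\,\zeta$. The identity in Lemma \ref{lem:main} gives $\epsilon(t)=\sqrt{\pi/2}\,\E[g\mid w(t)]$. By Jensen's inequality,
\[
\E\, h(\epsilon(t))^2\,\le\,\frac\pi2\,\E\, h(g)^2 .
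\]

Next, let $g'$ be an independent copy of $g$. The vectors $g+g'$ and $g-g'$ are independent, each has the law of $\sqrt2\,g$, and $h(g\pm g')\ge|h(g)-h(g')|$. Therefore
\[
2\,\mathrm{Var}\,h(g)\,=\,\E\big(h(g)-h(g')\big)^2\,\le\,\E\big[h(g+g')\,h(g-g')\big]\,=\,2\big(\E\, h(g)\big)^2,
\]
that is, $\E\,h(g)^2\le2(\E\,h(g))^2$.

Since $0\in V_t$, we have $h(g)\le\sup_{v\in V_t}g^\top v+\sup_{v\in V_t}(-g)^\top v$. So \eqref{eq:width} gives $\E\,h(g)\le2\eta^2/L$, and hence $\E\,h(\epsilon(t))^2\le4\pi\eta^4/L^2$. By \eqref{eq:convex-basic},
\[
\E\|\widehat F(t)-F^*(t)\|^2\,\le\,\Big(1+\frac{4\pi}{L^2}\Big)\eta^2 .
\]
For $t\notin[\min\Omega,\max\Omega]$ we have $w(t)=F^*(t)\in K_t$ almost surely, so the error is zero. Integrating over the remaining $t$ and dividing by $n$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}

\begin{proof}
Inequality \eqref{eq:convex-basic} holds for every $\eta>0$, and $V_t\subset K(\eta)$. By Markov's inequality, Lemma \ref{lem:main} and Lemma \ref{lem:dudley} below, the probability in question is at most
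\[
\PP\Big(\sup_{t\in\R}h_{K(\eta)}(\epsilon(t))>\eta^2\Big)\,\le\,\frac{4}{\eta^2}\,\|h_{K(\eta)}(\zeta)\|_{L^2}\,\le\,\frac{80\,\mathcal I(\eta)}{\eta^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
We may assume that $20a\le\eta$, since otherwise the bound exceeds $1$. Put $r_j=2^{j/2}\eta$ and consider the nonnegative convex function
\[
\Phi(x)\,=\,\sum_{j=1}^J\frac{5}{r_j^2}\,h_{K(r_j)}(x)\,+\,\frac{15}{n}\Big(\|x\|^2-\frac n3\Big)_+ .
\]

Suppose that $\|\widehat F(t)-F^*(t)\|>\eta+a$ for some $t$. We claim that $\Phi(\epsilon(t))\ge1$. The vector $d=\widehat F(t)-G(t)$ lies in $K-K$ and satisfies $\|d\|>\eta\ge20a$. Expanding $\|w(t)-\widehat F(t)\|^2\le\|w(t)-G(t)\|^2$ gives $\|d\|^2\le2\epsilon(t)^\top d+2a\|d\|$. Consequently,
\begin{equation}
\label{eq:basic}
\epsilon(t)^\top d\,\ge\,\tfrac{9}{20}\|d\|^2\qquad\text{and}\qquad\|\epsilon(t)\|\,\ge\,\tfrac{9}{20}\|d\|.
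\end{equation}
If $\|d\|\le r_J$, then $r_{j-1}<\|d\|\le r_j$ for some $1\le j\le J$, and $h_{K(r_j)}(\epsilon(t))\ge\frac{9}{40}r_j^2\ge r_j^2/5$. If $\|d\|>r_J$, then $\|d\|^2>2n$, and $\|\epsilon(t)\|^2\ge\frac{81}{200}n\ge\frac n3+\frac n{15}$. The claim holds in both cases.

By Markov's inequality and Lemma \ref{lem:main}, the probability in the theorem is thus at most $4\|\Phi(\zeta)\|_{L^2}$. The variable $\|\zeta\|^2$ has mean $n/3$ and variance $4n/45$. So Minkowski's inequality and Lemma \ref{lem:dudley} give
\[
4\|\Phi(\zeta)\|_{L^2}\,\le\,400\sum_{j=1}^J\frac{\mathcal I(r_j)}{r_j^2}\,+\,4\sqrt{\frac{20}{n}} .
\]
The first term is the entropy term in the theorem. Finally, $\|\epsilon(t)\|\le\sqrt n$ always, so by \eqref{eq:basic} the event is empty unless $\sqrt n\ge9\eta/20$. In that case the second term is at most $40/\eta$.
\end{proof}

\subsection{Auxiliary Lemma}

\begin{lemma}
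\label{lem:dudley}
\textbf{[Dudley's bound.]} If $V\subset B_r(0)$ is nonempty and $V=-V$, then
\[
\|h_V(\zeta)\|_{L^2}\,\le\,20\int_0^{r/4}\sqrt{\log N(\varepsilon,V)}\,d\varepsilon .
\]
\end{lemma}

\begin{proof}
If $A\subset B_\ell(0)$ has at most $m$ points, where $m\ge2$, then Hoeffding's inequality gives
\begin{equation}
\label{eq:finite}
\E\,h_A(\zeta)^2\,\le\,\int_0^\infty\min\big\{1,\,2me^{-s/(2\ell^2)}\big\}\,ds\,=\,2\ell^2\big(1+\log(2m)\big)\,\le\,9\ell^2\log m .
\end{equation}
For $k\ge0$ let $\delta_k=4^{-k}r$, and let $C_k$ be a $\delta_k$-cover of $V$ with $N_k=N(\delta_k,V)$ points. When $N_k=1$ we take $C_k=\{0\}$, as the symmetry of $V$ allows. In particular, $C_0=\{0\}$.

Let $k\ge1$. By minimality, each point of $C_k$ is within $\delta_k$ of a point of $V$, hence within $5\delta_k$ of a point of $C_{k-1}$. Thus $C_k\subset C_{k-1}+A_k$ for a set $A_k\subset B_{5\delta_k}(0)$ of at most $N_k$ points, with $A_k=\{0\}$ when $N_k=1$. It follows that
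\[
h_V(x)\,\le\,h_{C_k}(x)+\delta_k\|x\|\,\le\,\sum_{l=1}^k h_{A_l}(x)+\delta_k\|x\|.
\]
Letting $k\to\infty$ and using Minkowski's inequality and \eqref{eq:finite}, we obtain
\[
\|h_V(\zeta)\|_{L^2}\,\le\,15\sum_{k\ge1}\delta_k\sqrt{\log N_k}\,=\,20\sum_{k\ge1}(\delta_k-\delta_{k+1})\sqrt{\log N_k}.
\]
Since $\delta_1=r/4$ and $N_k\le N(\varepsilon,V)$ for $\varepsilon\le\delta_k$, the last sum is at most the integral in the lemma.
\end{proof}

\end{document}
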